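\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\SGM}{\mathrm{SGM}}
\newcommand{\Sale}{\mathrm{Sale}}
\newcommand{\rt}{\operatorname{root}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dn}[1]{\lfloor #1\rfloor_P}
\newcommand{\up}[1]{\lceil #1\rceil_P}

\title{Sybil-Proof Combinatorial Diffusion Auctions\\ with Order-Optimal Welfare for Subadditive Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diffusion auction the seller reaches buyers through invitations, and a buyer may invite fake identities of her own. Chen, Deng, Wang, Wu and Zhao gave an individually rational, non-deficit and Sybil-proof auction for one item, and asked for one that sells several. We give a randomized auction for $m$ distinct items that has these three properties for all monotone valuations and every outcome of its coins. Call the \emph{spread} of a profile the largest factor by which the highest bid for all items falls when one buyer is deleted from the network. For subadditive valuations and any chosen $H\ge1$, our auction obtains in expectation an $\Omega(1/\log(4mH))$ fraction of the optimal welfare whenever the spread is at most $H$. We prove that no mechanism with the three properties improves on this by more than a constant factor. We also determine, up to a constant factor, which guarantees are possible when no bound on the spread is known. With no condition on the spread, the choice $H=1$ gives subadditive buyers an $\Omega(1/\log(4m))$ fraction of the optimum among the buyers whom the network shows to be real. For identical items with diminishing marginal values, a deterministic auction obtains half of that benchmark.
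\end{abstract}

\section{Introduction}

A seller who knows only a few buyers can reach more of them if those she knows pass the news on. In an ordinary auction they have no reason to do so, since every newcomer is a rival. Diffusion auctions~\cite{li17} are designed so that a buyer never loses by inviting all her neighbors in a social network. A market that admits anyone on invitation is, however, open to the Sybil attack~\cite{douceur}: a buyer can invite identities that she herself controls.

Chen et al.~\cite{chen} modeled this attack. Their main theorem states that their Sybil tax mechanism (STM) is individually rational, non-deficit and Sybil-proof. The theorem concerns a single item. They also prove that every deterministic mechanism with these properties has a worst-case welfare ratio of zero. Among their open problems are to sell several items, and to find a criterion by which Sybil-proof mechanisms can be ranked.

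The closest later work is by Zhang et al.~\cite{zhang}. For one item with values in a known interval, their randomized Sybil-proof mechanism approximates the optimal welfare with an additive error. For several identical items they give a mechanism with an efficiency guarantee, and a Sybil-proof variant that gives up this guarantee. We know of no earlier Sybil-proof diffusion auction for several items with a multiplicative guarantee against the optimum of the whole network.

We address both open problems. The attacker is that of~\cite{chen}: she creates any number of identities, bids freely with each, and links them to one another and to her own neighbors.

\subsection{Our Contribution}

A buyer is \emph{certified} if no other single buyer separates her from the seller. Such a buyer cannot be a fake identity. The \emph{spread} $h$ of a profile is the largest factor by which the highest bid for the whole set of items falls when one buyer is deleted, together with everyone reachable only through her. Logarithms are to base two.

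\paragraph{Many items.} The \emph{Sybil grid mechanism} (SGM) sells $m$ distinct items. For all monotone valuations and every outcome of its coins, it is individually rational, non-deficit and Sybil-proof. It has one parameter $\lambda\ge 4m$ and needs no prior and no bound on the values. For subadditive valuations, its expected welfare is at least a $1/(16\log\lambda)$ fraction of the optimum among certified buyers on every profile. It obtains the same fraction of the optimum among all buyers when $h\le\lambda$ (Theorem~\ref{thm:main}). Even for one item this is an exponential improvement: on profiles of spread at most $h$, the ratio rises from $O(1/h)$ for STM to $\Omega(1/\log(4h))$.

\paragraph{Optimality.} We rank mechanisms by the fraction $\eta(h)$ of the optimal welfare that they guarantee to subadditive buyers at spread $h$. Up to an absolute constant factor, a nonincreasing $\eta$ is attainable if and only if
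\[
\eta(1)\log(4m)+\int_0^\infty\eta(2^x)\,dx\le 1
\]
(Theorem~\ref{thm:opt}). Mixtures of SGM attain every such curve up to that factor. The impossibility half covers mechanisms that pay referral rewards and have the three properties only in expectation. It uses networks of unrestricted depth.

\paragraph{Identical items.} For identical items and diminishing marginal values, the deterministic \emph{Sybil ladder mechanism} (SLM) has the three properties and obtains at least half of the optimum among certified buyers, on every profile (Theorem~\ref{thm:slm}).

\subsection{Related Literature}

False-name bids in combinatorial auctions without a network were studied by Yokoo et al.~\cite{yokoo}. On networks, Xiao et al.~\cite{xiao} give another false-name-proof auction for one item. The referral mechanism of Jeong and Lee~\cite{jeong} resists shill bids but is not incentive compatible (see the comparison in~\cite{zhang}). Diffusion auctions for several items include~\cite{liu,fang,li24}. Their aim is incentive compatibility rather than Sybil-proofness.

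We borrow several tools. Pricing a buyer by the bids reachable without her goes back to~\cite{li17}, and one of the two modes of SGM is STM with a reserve price. Breadth-first order was used against Sybil attacks in~\cite{zhang}. Rounding to a randomly shifted grid, so that different buyers agree on a price, is the consensus technique of Goldberg and Hartline~\cite{gh}. Sales at a single random item price were analyzed in~\cite{dns,dobzinski,bbm}, and Lemma~\ref{lem:sale} is an estimate of that kind. The integral condition has a counterpart in online search and one-way trading~\cite{elyaniv,chin}. What we add is a way to combine these tools so that no attacker can move her own price, the ladder mechanism, and a lower bound that holds in the presence of rewards.

\section{Preliminaries}

A seller $s$ has a set $M$ of $m$ items and a set $r(s)$ of neighbors. Buyer $i$ has a type $\theta_i=(v_i,r(i))$, where $r(i)$ is her set of neighbors. Her valuation $v_i:2^M\to\mathbb R_{\ge0}$ is monotone, with $v_i(\emptyset)=0$. It is \emph{subadditive} if $v_i(S\cup T)\le v_i(S)+v_i(T)$ for all $S,T$.

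A profile consists of $r(s)$ and finitely many types. It defines a directed graph with an arc from $x$ to each member of $r(x)$. Let $N$ be the set of buyers reachable from $s$; we assume $N\neq\emptyset$. A \emph{mechanism} ignores all other buyers, and gives each $i\in N$ a bundle $\pi_i$ and a payment $t_i\in\mathbb R$. The bundles must be disjoint. The utility of $i$ is $v_i(\pi_i)-t_i$. No buyer is assumed to be trusted; in the notation of~\cite{chen}, $\Gamma_0=\emptyset$.

Buyers' names come from a countably infinite set with a fixed linear order, which we use to break ties. Our results hold for every such order. Drawing it at random makes our mechanisms anonymous in distribution.

\subsection{Individual Rationality, Non-deficiency and Sybil-Proofness}

\begin{definition}[Attack]
In an \emph{attack}, buyer $i$ chooses a finite set $\phi$ consisting of $i$ and any names that do not occur in the profile. Each $z\in\phi$ reports a valuation and a subset of $r(i)\cup\phi$ as her neighbors. The other reports stay fixed. The attacker's utility is $v_i(\bigcup_{z\in\phi}\pi_z)-\sum_{z\in\phi}t_z$.
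\end{definition}

\begin{definition}[IR, non-deficit, SP]
A mechanism is \emph{individually rational} (IR) if truthful buyers have nonnegative utility in every profile. It is \emph{non-deficit} if $\sum_i t_i\ge0$ in every profile. It is \emph{Sybil-proof} (SP) if in no profile does an attack give a buyer more utility than her truthful report.
\end{definition}

Attacks with $\phi=\{i\}$ cover false bids and withheld invitations, so SP includes dominant-strategy incentive compatibility. A randomized mechanism has these properties \emph{universally} if it is a distribution over deterministic mechanisms that have them. It has them \emph{in expectation} if the inequalities hold for expected utilities and payments, which we assume to be finite.

\subsection{Social Welfare}

The welfare of an outcome is $\SW=\sum_i v_i(\pi_i)$. For $S\subseteq N$, let $\OPT(S)$ be the largest welfare of an allocation to the buyers in $S$, and let $\OPT=\OPT(N)$. Welfare is always evaluated at truthful reports.

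\section{Analysis of the Sybil Attack}

This section identifies the quantities that an attacker cannot change. Its lemmas are proved in Appendix~\ref{app:branches}.

\subsection{Certified Buyers and Branches}

Buyer $c$ \emph{dominates} buyer $j$ if every path from $s$ to $j$ contains $c$. In particular $j$ dominates herself. Let $\alpha(c)$ be the set of buyers dominated by $c$, and let $A(c)=N\setminus\alpha(c)$ be the set of buyers reachable without $c$.

The dominators of $j$ are linearly ordered by domination~\cite{lt}. We call the one nearest to $s$ the \emph{root} of $j$, written $\rt(j)$. The set of \emph{certified} buyers is $\Gamma=\{a\in N:\rt(a)=a\}$. By Menger's theorem it consists of the seller's neighbors and the buyers reached by two internally disjoint paths. These are the graphical non-Sybil buyers of~\cite{chen}. The sets $\alpha(a)$ with $a\in\Gamma$ partition $N$, and we call them \emph{branches}.

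Let $\prec$ order $N$ by distance from $s$, with ties broken by name. If $c\neq j$ dominates $j$, then $c\prec j$.

\begin{lemma}\label{lem:inv}
Let $i\in N$. Compare the truthful profile with the profile after an attack by $i$ with identities $\phi$.
\begin{enumerate}
\item[(a)] The same buyers precede $i$ in both, in the same order, and none of them is in $\phi$.
\item[(b)] Buyer $i$ has the same dominators and the same root in both. For each dominator $c$ of $i$, the set $A(c)$ is the same in both and is disjoint from $\phi$.
\item[(c)] After the attack, $i$ dominates every reachable $z\in\phi$. Hence $i\preceq z$, $\rt(z)=\rt(i)$ and $A(z)\supseteq A(i)$.
\end{enumerate}
\end{lemma}

An attacker can still change the branches of \emph{other} buyers, by withholding the invitation that certifies a rival. This is why discarding all uncertified buyers fails, as Chen et al.\ observed. Our prices will use the bids in $A(c)$ but not the way in which $A(c)$ splits into branches.

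\subsection{The Spread}

Call $b_i=v_i(M)$ the \emph{bid} of $i$. With $\max\emptyset=0$, put
\[
b^*=\max_{i\in N}b_i,\qquad o_i=\max_{j\in A(i)}b_j,\qquad \tau=\min_{i\in N}o_i .
\]
Thus a bid of at least $\tau$ survives the deletion of any one buyer.

\begin{definition}[Spread]
The \emph{spread} of a profile is $h=b^*/\tau\ge1$ if $\tau>0$, and $h=\infty$ otherwise.
\end{definition}

\begin{lemma}\label{lem:tau}
(a) If $b_x=b^*$, then $o_{\rt(x)}=\tau$, and $o_a=b^*$ for every other $a\in\Gamma$.
(b) If $a\in\Gamma$ and $c\ne a$, then $b_a\le o_c$. Hence at most one certified buyer has a bid above $\tau$.
\end{lemma}

So the spread is finite as soon as two certified buyers have positive bids. It does not depend on the unit of money.

\section{Sybil Grid Mechanism}

For $p\ge0$, let $\Sale(p)$ be the following process. The buyers of $N$ are visited in the order $\prec$. Each takes a utility-maximizing bundle of the remaining items at price $p$ per item, with ties broken by a fixed order on bundles. Let $W(p)$ be the resulting welfare.

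A \emph{grid} is a closed unbounded set $P\subseteq[0,\infty)$ that contains $0$. We write $\dn{x}$ for the largest point of $P$ that is at most $x$, and $\up{x}$ for the smallest point of $P$ that is at least $x$.

\begin{framed}
\noindent\textbf{Sybil Grid Mechanism ($\SGM_\lambda$)}
\begin{enumerate}
\item Draw $\xi$ uniformly from $[0,1)$ and let $P=\{0\}\cup\{\lambda^{2(k+\xi)}:k\in\mathbb Z\}$. Choose one of the two modes below with an independent fair coin.
\item From the reports, compute $\prec$, the roots and the numbers $o_i$.
\item \emph{Bundle mode.} Let $q_i=\max\{o_i,\up{o_{\rt(i)}}\}$, and call $i$ \emph{willing} if $b_i\ge q_i$. The first willing buyer in the order $\prec$, if there is one, receives $M$ and pays $q_i$. All others receive and pay nothing.
\item \emph{Item mode.} Let $p_i=\lambda\dn{o_{\rt(i)}}$. Buyer $i$ receives the bundle that she takes in $\Sale(p_i)$ and pays $p_i$ for each of its items.
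\end{enumerate}
\end{framed}

In item mode each branch has its own price, and its sale is simulated on \emph{all} buyers. This keeps the items offered to a buyer independent of her report, even though her report can change the prices of other branches. We will see that the simulations never give an item to two buyers. By Lemma~\ref{lem:tau} there are at most two prices, so the mechanism needs one value query and at most two demand queries per buyer.

For an example, take two items and the arcs $sa$, $sc$, $ax$, $cx$, $cy$, $yz$. The branches are $\{a\}$, $\{x\}$ and $\{c,y,z\}$. Buyers $a,x$ want only the first item and value it at $5,6$. Buyers $c,y,z$ want only the second and value it at $1,3,10$. Let $\lambda=8$, with consecutive grid points $1/4$, $16$ and $1024$. Then $o_c=6$ and $o_a=o_x=10$. Bundle mode sells nothing. In item mode everyone faces the price $2$, and the items go to $a$ and $y$. Now raise the value of $z$ to $20$. The item price of $a$ and $x$ becomes $128$, so item mode serves only $y$. In return, bundle mode sells to $z$ at the price $16$.

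\begin{theorem}[Main]\label{thm:main}
Let $\lambda\ge4m$.
\begin{enumerate}
\item[(i)] For arbitrary monotone valuations, $\SGM_\lambda$ is feasible and universally IR, non-deficit and SP.
\item[(ii)] Let $N_\lambda=\{i\in N:b_i\le\lambda\tau\}$. On every profile with subadditive valuations,
\[
\E[\SW]\ \ge\ \frac{\max\{\OPT(\Gamma),\OPT(N_\lambda)\}}{16\log\lambda}.
\]
In particular, $\E[\SW]\ge\OPT/(16\log\lambda)$ if the spread is at most $\lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sgm}; here is its outline. By Lemma~\ref{lem:inv}, all identities of an attacker come no earlier than she does, and none faces a lower price. This gives Sybil-proofness. For the welfare there are two cases. If all bids lie below the next grid point above $\tau$, the branches agree on one random item price, and item mode is an ordinary posted-price sale. Otherwise some bid reaches that grid point. It is $\lambda$ times the item price, which is high enough for bundle mode to make up the loss.

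The proof of part (i) works for every grid. For $m=1$, $P=[0,\infty)$ and distinct bids, bundle mode sells to the first dominator $c$ of the highest bidder with $b_c\ge o_c$, at the price $o_c$. This is STM with $\Gamma_0=\emptyset$. So the argument contains the main theorem of~\cite{chen} in that case.

\section{Sybil Ladder Mechanism}

Suppose now that the items are identical. Each buyer has, and each identity reports, marginal values $v_{i,1}\ge\dots\ge v_{i,m}\ge0$. We call these numbers \emph{offers}. Rank all offers by value, breaking ties first by the buyer's name and then in favor of the smaller index.

\begin{framed}
\noindent\textbf{Sybil Ladder Mechanism (SLM)}

\noindent Let $k=\lceil m/2\rceil$. Do the following separately for each $a\in\Gamma$.
\begin{enumerate}
\item Let $\beta_1\ge\dots\ge\beta_k$ be the $k$ highest offers of buyers in $A(a)$, padded with zeros. For $1\le t\le k$, the $t$-th unit sold in the branch $\alpha(a)$ costs $\beta_{k-t+1}$.
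\item Visit the buyers of $\alpha(a)$ in the order $\prec$, and examine each buyer's offers in order of index. An offer is examined \emph{at slot $t$} if $t-1$ units have been sold in the branch so far.
\item Accept the offer if $t\le k$ and at most $k-t$ offers from $A(a)$ outrank it. Its owner then receives a unit and pays $\beta_{k-t+1}$.
\end{enumerate}
\end{framed}

These are the prices that the branch would face as a single bidder in a Vickrey auction of $k$ units. Its members buy one after another, so the mechanism can sell more than $k$ units. For example, let $m=3$ and $k=2$, with arcs $sa$, $sc$, $cy$. Let the offers of $a,c,y$ be $(6,2,0)$, $(3,0,0)$ and $(9,1,0)$. Branch $\{a\}$ faces the prices $3,9$, and branch $\{c,y\}$ faces $2,6$. Each of the three buyers obtains one unit.

\begin{theorem}\label{thm:slm}
For identical items with diminishing marginal values, SLM is feasible, IR, non-deficit and SP. On every profile,
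\[
\SW\ \ge\ \frac{\lceil m/2\rceil}{m}\,\OPT(\Gamma)\ \ge\ \frac12\,\OPT(\Gamma).
\]
\end{theorem}

The proof is in Appendix~\ref{app:slm}. Feasibility follows by looking at the lowest accepted offer. For the welfare, we show that the $j$-th highest accepted offer is at least the $j$-th highest certified offer, for each $j\le k$. Uncertified buyers may price a certified buyer out, but then enough high offers are accepted elsewhere.

\section{Discussion}

We first compare the mechanisms with earlier ones, and then ask whether any Sybil-proof mechanism can do better than SGM.

\subsection{Comparison}

Take one item and the arcs $sa$, $sc$, $cx$, with values $1,2,h$ for $a,c,x$, where $h>2$. The spread is $h$. STM sells to $c$ and obtains a $2/h$ fraction of the optimum. The same is true of the Sybil cluster mechanism of~\cite{chen}, because the network is a tree. SGM with $\lambda=4h$ guarantees $1/(16\log(4h))$. With many items, running STM on the bundle $M$ can obtain as little as $\OPT(\Gamma)/m$, namely when $m$ neighbors of the seller want different items and value them equally.

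SGM does not beat STM on every profile, since it may leave items unsold. But the three properties are preserved by lotteries. Running STM on $M$ with probability $1-\varepsilon$ and SGM otherwise keeps a $1-\varepsilon$ fraction of the welfare and revenue of STM on each profile. It also keeps an $\varepsilon$ fraction of the guarantee in Theorem~\ref{thm:main}.

The single-item guarantee of~\cite{zhang} is of a different kind. It needs a known bound on the values and has an additive error, but it also covers profiles of infinite spread, such as a single path. On such profiles we guarantee only a fraction of $\OPT(\Gamma)$.

\subsection{Worst-Case Efficiency and Optimality}

\begin{definition}[Efficiency curve]
Let $\eta:[1,\infty)\to[0,1]$ be nonincreasing. A mechanism \emph{attains} $\eta$ if $\E[\SW]\ge\eta(h)\OPT$ on every profile with subadditive valuations and finite spread $h$. The \emph{load} of $\eta$ is
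\[
I(\eta)=\eta(1)\log(4m)+\int_0^\infty\eta(2^x)\,dx .
\]
\end{definition}

\begin{theorem}\label{thm:opt}
Let $m\ge1$, and let $\eta:[1,\infty)\to[0,1]$ be nonincreasing.
\begin{enumerate}
\item[(i)] If $I(\eta)\le1/64$, then some universally IR, non-deficit and SP mechanism attains $\eta$.
\item[(ii)] If a mechanism that is IR, non-deficit and SP in expectation attains $\eta$, then $I(\eta)\le60$. This holds even if every buyer, and every fake identity, is interested in only one item.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. For (i) we draw $\lambda$ at random. For (ii) we attach to the seller long random paths with growing values. Consider what a buyer with a huge value would earn at the end of such a path. She could have faked any final part of it, so her utility must fall whenever the mechanism offers something to a buyer further up. Her utility cannot fall below zero, and this limits the total that can be offered. Long runs of buyers with value zero make referral rewards negligible.

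\begin{corollary}\label{cor:known}
Let $H\ge1$. Consider mechanisms that are IR, non-deficit and SP on all profiles, either universally or in expectation. The best fraction of $\OPT$ that they can guarantee on subadditive profiles of spread at most $H$ lies between $1/(16\log(4mH))$ and $60/\log(4mH)$.
\end{corollary}

\begin{proof}
The lower estimate is Theorem~\ref{thm:main} with $\lambda=4mH$. For the upper one, apply Theorem~\ref{thm:opt}(ii) to the curve that equals $c$ on $[1,H]$ and $0$ afterwards. Its load is $c\log(4mH)$.
\end{proof}

Without a bound on the spread, no mechanism attains $c/\log(4mh)$ for a constant $c>0$, because the load is infinite. On the other hand, the curve
\[
\eta(h)=\frac{1}{128\,\log(4mh)\,(\log\log(4mh))^2}
\]
has load at most $(1+\ln2)/128$, so a single mechanism attains it. Chen et al.\ showed that no Sybil-proof mechanism is best on all profiles. Theorem~\ref{thm:opt} describes the trade-off that remains: for any such mechanism, a mixture of SGM attains its efficiency curve up to an absolute constant factor.

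\section{Conclusions}

Sybil-proof diffusion auctions exist for any number of distinct items and all monotone valuations. For subadditive buyers we have determined their best welfare guarantee, as a function of the number of items and the spread, up to a constant factor.

Several questions remain. Our lower bound concerns $\OPT$, and we do not know whether a constant fraction of $\OPT(\Gamma)$ is attainable for distinct items. We do not know whether the factor $1/2$ of SLM is best possible. We prove no revenue approximation. Finally, our mechanisms pay no rewards, so inviting is harmless but not strictly profitable, as in STM without trusted buyers. It would be useful to add strict incentives while keeping the same guarantees.

\appendix
\section*{Appendix}

\section{Table of Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
$N$, $\Gamma$ & reachable buyers, certified buyers\\
$\alpha(c)$, $A(c)$ & buyers dominated by $c$, buyers reachable without $c$\\
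$\rt(i)$ & the certified dominator of $i$\\
$\prec$ & order by distance from the seller, then by name\\
$b_i$, $b^*$, $b_\Gamma$ & $v_i(M)$, its maximum over $N$, its maximum over $\Gamma$\\
$o_i$, $\tau$, $h$ & highest bid in $A(i)$, minimum of $o_i$, spread $b^*/\tau$\\
$\dn{x}$, $\up{x}$ & $x$ rounded down and up to the grid $P$\\
$W(p)$ & welfare of the sale at price $p$ per item\\
$I(\eta)$ & load of the curve $\eta$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs on Branches}\label{app:branches}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
The two graphs differ only in arcs whose tail is in $\phi$. No arc leads from outside $\phi$ to $\phi\setminus\{i\}$, so a path from $s$ that meets $\phi$ meets it first at $i$. This proves (c). It also shows that both graphs have the same paths from $s$ that avoid $\phi$, and the same simple paths from $s$ to $i$.

Hence $i$ has the same dominators, the same root and the same distance $d$ from $s$ in both graphs. If $c$ dominates $i$, a path from $s$ that avoids $c$ also avoids $i$, and so it avoids $\phi$. This proves (b).

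A path from $s$ that meets $\phi$ and does not end at $i$ has length greater than $d$. So the vertices at distance at most $d$, and their distances, are the same in both graphs. Among them only $i$ is in $\phi$. This proves (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
If $c$ does not dominate $x$, then $x\in A(c)$ and $o_c=b^*\ge o_{\rt(x)}$. This applies to every certified buyer other than $\rt(x)$. If $c$ dominates $x$, then $\rt(x)$ dominates $c$, so $A(c)\supseteq A(\rt(x))$ and again $o_c\ge o_{\rt(x)}$. This proves (a).

A certified buyer $a$ has no dominator but herself, so $a\in A(c)$ and $b_a\le o_c$ for all $c\neq a$. Choosing $c$ with $o_c=\tau$ gives the rest of (b).
\end{proof}

\section{Proofs on SGM}\label{app:sgm}

\subsection{Feasibility and Incentives}

Theorem~\ref{thm:main}(i) follows from the next lemma, because the grid and the mode are drawn independently of the reports.

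\begin{lemma}\label{lem:modes}
For every grid $P$ and every $\lambda\ge1$, each of the two modes is feasible, IR, non-deficit and SP for arbitrary monotone valuations.
\end{lemma}

\begin{proof}
All payments are nonnegative. The winner in bundle mode is willing, and a buyer in item mode may take the empty bundle. So both modes are non-deficit and IR. Bundle mode is feasible because it has at most one winner.

\emph{Item mode is feasible.} Suppose that $i$ and $j$ both receive nonempty bundles and that $p_i<p_j$. Then they lie in different branches, so $j\in A(\rt(i))$. Since $j$ takes a nonempty bundle at price $p_j$ per item,
\[
o_{\rt(i)}\ge b_j\ge p_j\ge\dn{o_{\rt(j)}} .
\]
The last number is a grid point, so $\dn{o_{\rt(i)}}\ge\dn{o_{\rt(j)}}$. This contradicts $p_i<p_j$. Thus all nonempty bundles come from one sale, and they are disjoint.

\emph{Item mode is SP.} An unreachable buyer gets nothing whatever she does, so let $i\in N$, with truthful price $p$. By Lemma~\ref{lem:inv}(b,c), every reachable identity of $i$ has price $p$ under any attack. By Lemma~\ref{lem:inv}(a), $\Sale(p)$ is unchanged until the turn of $i$, when some set $X$ of items remains. The identities come no earlier than $i$. Together they obtain some $S\subseteq X$ and pay $p|S|$. The truthful report maximizes $v_i(S)-p|S|$ over all $S\subseteq X$.

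\emph{Bundle mode is SP.} Let $b_i$ and $q_i$ refer to the truthful profile. By Lemma~\ref{lem:inv}(b), an attack does not change $q_c$ for any dominator $c$ of $i$. If a dominator $c\ne i$ is willing, she precedes all identities of $i$, and every attack has utility zero.

Assume that no such $c$ is willing. By Lemma~\ref{lem:inv}(b,c), every reachable identity has price at least $q_i$. So an attack yields at most $\max\{0,b_i-q_i\}$. It remains to show that the truthful $i$ wins when $b_i>q_i$. Let $j\prec i$ be a buyer who does not dominate $i$. Then $i\in A(j)$ and $j\in A(i)$, so
\[
q_j\ge o_j\ge b_i>q_i\ge o_i\ge b_j .
\]
Hence $j$ is not willing, and $i$ is the first willing buyer.
\end{proof}

\subsection{Welfare}

Write $b_\Gamma=\max_{a\in\Gamma}b_a$.

\begin{lemma}\label{lem:cases}
If $b^*\ge\up{\tau}$, then bundle mode has welfare at least $\max\{\up{\tau},b_\Gamma\}$. If $b^*<\up{\tau}$, then item mode has welfare $W(\lambda\dn{\tau})$.
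\end{lemma}

\begin{proof}
Suppose $b^*\ge\up{\tau}$, and let $b_x=b^*$. By Lemma~\ref{lem:tau}(a), $q_x=\max\{o_x,\up{\tau}\}\le b^*$. So $x$ is willing and there is a winner $w$. She has $b_w\ge\up{o_{\rt(w)}}\ge\up{\tau}$. By Lemma~\ref{lem:tau}(b), she also has $b_w\ge o_w\ge b_a$ for each $a\in\Gamma\setminus\{w\}$.

Suppose $b^*<\up{\tau}$. Every $o_a$ lies in $[\tau,b^*]$, and this interval contains no grid point. So every buyer has the price $\lambda\dn{\tau}$.
\end{proof}

\begin{lemma}\label{lem:sale}
Let the valuations be subadditive. Let $S\subseteq N$, $p>0$ and an integer $K\ge0$ satisfy $b_i\le2^{K+1}p$ for all $i\in S$. Then
\[
\OPT(S)\le mp+2\sum_{k=0}^K W(2^kp).
\]
\end{lemma}

\begin{proof}
Let $(O_i)_{i\in S}$ be an optimal allocation to $S$. In $\Sale(2^kp)$, let $X_k$ be the set of items sold and $u_{i,k}\ge0$ the utility of $i$. Then $W(2^kp)=\sum_{i\in N}u_{i,k}+2^kp|X_k|$. Any $T\subseteq M\setminus X_k$ was available to $i$, so $v_i(T)\le u_{i,k}+2^kp|T|$. Therefore, for $i\in S$,
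\begin{align*}
v_i(O_i\setminus X_0)&\le u_{i,0}+p|O_i|,\\
v_i\big((O_i\cap X_{k-1})\setminus X_k\big)&\le u_{i,k}+2^kp\,|O_i\cap X_{k-1}|\qquad(1\le k\le K),\\
v_i(O_i\cap X_K)&\le2^{K+1}p\,|O_i\cap X_K| .
\end{align*}
The last line uses $b_i\le2^{K+1}p$. The sets on the left cover $O_i$, so by monotonicity and subadditivity their values sum to at least $v_i(O_i)$. The sets $O_i$ are disjoint. Summing over $i\in S$ gives
\[
\OPT(S)\le mp+\sum_{k=0}^K\Big(\sum_{i\in S}u_{i,k}+2\cdot2^kp|X_k|\Big)\le mp+2\sum_{k=0}^KW(2^kp).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $Z=\OPT(N_\lambda)$. If $\tau=0$, then $Z=0$ and the bound involving $Z$ is trivial. Suppose $\tau>0$. Some buyer has bid exactly $\tau$, and at most $m$ buyers receive items, so
\[
\tau\le Z\le m\lambda\tau .
\]
The variable $\log_\lambda(\tau/\dn{\tau})$ is uniform on $[0,2)$. So $p=\lambda\dn{\tau}$ has density $1/(2p\ln\lambda)$ on $(\tau/\lambda,\lambda\tau]$, and $\up{\tau}=\lambda p$ almost surely. By Lemma~\ref{lem:cases}, one of the two modes has welfare at least $F(p)=\min\{W(p),\lambda p\}$. Thus
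\begin{equation}\label{eq:int}
\E[\SW]\ge\frac1{4\ln\lambda}\int_{\tau/\lambda}^{\lambda\tau}F(p)\,\frac{dp}{p}.
\end{equation}

Let $p_0\in[Z/(4m),Z/(2m))$. Since $\lambda\ge4m$, we have $\tau/\lambda\le p_0\le\lambda\tau$ and $\lambda p_0\ge Z$. Let $K=K(p_0)\ge0$ be the largest integer with $2^Kp_0\le\lambda\tau$. Lemma~\ref{lem:sale} with $S=N_\lambda$ gives
\[
\sum_{k=0}^KW(2^kp_0)\ge\frac{Z-mp_0}{2}\ge\frac Z4 .
\]
Each $F(2^kp_0)$ either equals $W(2^kp_0)$ or is at least $Z$. Hence $\sum_{k=0}^KF(2^kp_0)\ge Z/4$ as well. Every point of $[Z/(4m),\lambda\tau]$ equals $2^kp_0$ for exactly one pair with $0\le k\le K(p_0)$. So
\[
\int_{Z/(4m)}^{\lambda\tau}F(p)\,\frac{dp}p=\int_{Z/(4m)}^{Z/(2m)}\sum_{k=0}^{K(p_0)}F(2^kp_0)\,\frac{dp_0}{p_0}\ge\frac{Z\ln2}{4}.
\]
With \eqref{eq:int}, this gives $\E[\SW]\ge Z/(16\log\lambda)$.

It remains to compare with $\OPT(\Gamma)$, for any $\tau\ge0$. If $b_\Gamma\le\lambda\tau$, then $\Gamma\subseteq N_\lambda$ and we are done. Suppose $b_\Gamma>\lambda\tau$. By Lemma~\ref{lem:tau}(b),
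\[
\OPT(\Gamma)\le b_\Gamma+m\tau\le\tfrac54b_\Gamma .
\]
The event $\up{\tau}\le\lambda\tau$ has probability $1/2$ if $\tau>0$, and probability $1$ if $\tau=0$. On this event $b^*\ge\up{\tau}$, so bundle mode has welfare at least $b_\Gamma$ by Lemma~\ref{lem:cases}. Therefore $\E[\SW]\ge b_\Gamma/4\ge\OPT(\Gamma)/5$, which exceeds the claimed bound.
\end{proof}

\section{Proofs on SLM}\label{app:slm}

\begin{proof}[Proof of Theorem~\ref{thm:slm}]
After a buyer's offer is rejected, her later offers are examined at the same slot and rank lower, so they are rejected too. Hence the welfare is the sum of the accepted offers.

\emph{Feasibility.} Suppose some offer is accepted, and let the lowest-ranked accepted offer be in branch $\alpha(a)$. At most $k-1$ offers from $A(a)$ outrank it, so at most $k-1$ units are sold in other branches. At most $k$ are sold in $\alpha(a)$. The total is at most $2k-1\le m$.

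\emph{Incentives.} Payments are nonnegative, so there is no deficit. An offer accepted at slot $t$ is at least $\beta_{k-t+1}$, and an offer rejected at a slot $t\le k$ is at most $\beta_{k-t+1}$. Prices do not decrease with the slot, and marginal values do not increase. So if $t_0$ units have been sold in the branch before the turn of a truthful buyer $i$, she obtains the maximum of
\begin{equation}\label{eq:ladder}
\sum_{u=1}^{q}\big(v_{i,u}-\beta_{k-t_0-u+1}\big)\qquad\text{over }0\le q\le k-t_0 .
\end{equation}
This is nonnegative, which gives IR.

By Lemma~\ref{lem:inv}(a,b), an attack by $i$ changes neither the offers from $A(\rt(i))$ nor the members of her branch who precede her. So it changes neither the prices nor $t_0$. By Lemma~\ref{lem:inv}(c), her identities lie in her branch and come no earlier than she does. If they obtain $q$ units, they fill $q$ distinct slots after $t_0$. Their total utility is at most the sum in \eqref{eq:ladder}. This gives SP.

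\emph{Welfare.} Fix $j\le k$. Call an offer \emph{high} if it is, or outranks, the $j$-th ranked offer among those of certified buyers. Call it \emph{low} otherwise. We claim that at least $j$ high offers are accepted. Applying the claim for $j=1,\dots,k$ shows that $\SW$ is at least the sum of the $k$ highest certified offers. That sum is at least $(k/m)\OPT(\Gamma)$, as required.

For $a\in\Gamma$, let $n_a$ be the number of high offers in $\alpha(a)$. Of these, let $\gamma_a$ belong to $a$ herself and let $f_a$ be accepted. Put $n=\sum_an_a$, and note that $\sum_a\gamma_a=j$. The high offers of $a$ are the first $\gamma_a$ offers examined in her branch. Only high offers outrank a high offer, so
\begin{equation}\label{eq:high}
\text{a high offer in $\alpha(a)$ examined at a slot $t\le k-(n-n_a)$ is accepted.}
\end{equation}

If $n\le k$, then $\gamma_a\le n_a\le k-(n-n_a)$. By \eqref{eq:high}, $f_a\ge\gamma_a$ for all $a$, and the claim follows.

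Suppose $n>k$. Let $e_a$ be the number of the $k$ top-ranked offers overall that lie in $\alpha(a)$. These offers are high, so $e_a\le n_a$, and $\sum_ae_a=k$. Let $d_a$ be the number of units sold in $\alpha(a)$. We have $d_a\ge e_a$. Otherwise each of those $e_a$ offers would be examined at a slot at most $e_a$. Each is outranked by at most $k-e_a$ offers from $A(a)$, so all of them would be accepted, a contradiction.

If a branch $\alpha(a)$ accepts no low offer, then $f_a=d_a\ge e_a$. If this is so in every branch, at least $k\ge j$ high offers are accepted and we are done.

Now let $\alpha(a)$ be any branch that accepts a low offer, and let $t$ be the last slot at which it does. All $n-n_a$ high offers from $A(a)$ outrank that offer, so $t\le k-(n-n_a)$. The high offers of $a$ were examined earlier, so by \eqref{eq:high} they were accepted, at slots before $t$. All slots from $t+1$ to $d_a$ are filled by high offers. Therefore
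\begin{equation}\label{eq:count}
f_a\ge\gamma_a+d_a-t\ge\gamma_a+e_a-k+n-n_a=\gamma_a+\sum_{c\in\Gamma\setminus\{a\}}(n_c-e_c).
\end{equation}
In particular $f_a\ge\gamma_a$. So every $c\in\Gamma$ has $f_c\ge\gamma_c$ or $f_c\ge e_c$, and in both cases $f_c+n_c-e_c\ge\gamma_c$. Fix one $a$ satisfying \eqref{eq:count}. Then
\[
\sum_{c\in\Gamma}f_c\ge\gamma_a+\sum_{c\ne a}(f_c+n_c-e_c)\ge\sum_{c\in\Gamma}\gamma_c=j.\qedhere
\]
\end{proof}

\section{The Proof of the Optimality Theorem}\label{app:opt}

Throughout, $L=\log(4m)$.

\subsection{Attaining a Curve}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(i)]
Let $\lambda_j=2^{2^jL}$ for $j\ge0$, so that $\lambda_0=4m$. Put
\[
\mu_0=16L\,\eta(1),\qquad \mu_j=16\cdot2^jL\,\eta(\lambda_{j-1})\quad(j\ge1).
\]
Since $\eta$ is nonincreasing, $\mu_j\le64\int_{2^{j-2}L}^{2^{j-1}L}\eta(2^x)\,dx$ for $j\ge1$. So $\sum_j\mu_j\le64I(\eta)\le1$. Run $\SGM_{\lambda_j}$ with probability $\mu_j$, and sell nothing with the remaining probability. This mechanism is universally IR, non-deficit and SP. Given a subadditive profile of finite spread $h$, let $j$ be the least index with $h\le\lambda_j$. By Theorem~\ref{thm:main}, the expected welfare is at least $\mu_j\OPT/(16\cdot2^jL)\ge\eta(h)\OPT$.
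\end{proof}

\subsection{Random Chains}

Fix a mechanism that is IR, non-deficit and SP in expectation. A buyer \emph{of value $z$ for item $e$} has the valuation $z\cdot\ind[e\in S]$ for bundles $S$.

A word $Q=(z_1,\dots,z_n)$ of nonnegative numbers describes a \emph{chain} for $e$. This is a directed path of $n$ buyers, starting at a neighbor of $s$, whose values for $e$ are $z_1,\dots,z_n$. The buyers are named by their position, using a sequence of names reserved for this chain. The rest of the profile is the \emph{environment}. There are no arcs between the chain and the buyers of the environment.

Let $x_j=x_0\,4^j$ for some $x_0>0$, and let $T\ge1$ be an integer. Take independent random variables $g_1,n_1,g_2,n_2,\dots$, where $\Pr[g_k=g]=2^{-g}$ for $g\ge1$ and $n_k$ is uniform on $\{0,\dots,T-1\}$. Put $\ell_0=0$ and $\ell_k=\ell_{k-1}+g_k$. Consider the random word
\[
0^{n_1}\,x_{\ell_1}\ 0^{n_2}\,x_{\ell_2}\ 0^{n_3}\,x_{\ell_3}\cdots,
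\]
where $0^n$ denotes $n$ zeros. Each integer $j\ge1$ occurs among the $\ell_k$ with probability $1/2$. Let $C_j$ be the prefix that ends at the last $x_{\ell_k}$ with $\ell_k\le j$; it is empty if there is none.

\begin{lemma}\label{lem:chain}
For all $x_0>0$, $K\ge1$ and $B\ge0$ there is a $T$ with the following property. Fix any item and any environment whose optimal welfare is at most $B$. Let $w_j$ be the expected welfare of the chain's buyers when the chain is $C_j$, the expectation being over both $C_j$ and the mechanism. Then
\[
\sum_{j=1}^K\frac{w_j}{x_j}\le6 .
\]
\end{lemma}

\begin{proof}
Let $e$ be the item and put $X=x_{K+1}$. Choose $V>X$ and then $T$ so that
\begin{equation}\label{eq:VT}
\frac{V+B}{V-X}\le\frac{17}{16},\qquad\frac{(K+1)(V+B)}{Tx_1}\le\frac1{16}.
\end{equation}
For a word $Q$ with entries in $[0,X]$, let $U(Q,z)$ be the expected utility of the last buyer in the chain $Qz$. Put $\Phi(Q)=U(Q,V)$. By non-deficiency the expected utilities of all buyers sum to at most the expected welfare, and by IR each is nonnegative. So $0\le\Phi(Q)\le V+B$.

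\emph{Step 1: the effect of appending one buyer.} For $z\in[0,X]$, consider the buyer of value $z$ who follows $Q$ in the chain $QzV$. Let $y(z)$ be the probability that she receives $e$, and let $t(z)$ be her expected payment. Put $R(Q)=-t(0)$, which is nonnegative by IR. Three deviations give three inequalities:
\begin{align}
-t(z)&\le R(Q),\label{eq:a}\\
zy(z)-t(z)&\ge U(Q,z)\ge0,\label{eq:b}\\
\Phi(Q)&\ge Vy(z)-t(z)+\Phi(Qz).\label{eq:c}
\end{align}
For \eqref{eq:a}, a buyer of value $0$ in this position could report $z$. For \eqref{eq:b}, the buyer of value $z$ could withhold her invitation. For \eqref{eq:c}, the last buyer of $QV$ could report $z$ and invite a fake identity that reports $V$.

By \eqref{eq:b} and \eqref{eq:c}, $\Phi(Q)-\Phi(Qz)\ge(V-X)y(z)\ge0$. By \eqref{eq:a} and \eqref{eq:b}, $U(Q,z)\le zy(z)+R(Q)$. Hence
\begin{equation}\label{eq:drop}
\frac{U(Q,z)}{z}\le\frac{\Phi(Q)-\Phi(Qz)}{V-X}+\frac{R(Q)}{z}\qquad(0<z\le X).
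\end{equation}
Taking $z=0$ in \eqref{eq:c} gives $R(Q)\le\Phi(Q)-\Phi(Q0)$. Summing this along a run of zeros yields
\begin{equation}\label{eq:reward}
\frac1T\sum_{n=0}^{T-1}R(Q0^n)\le\frac{V+B}{T}.
\end{equation}

\emph{Step 2: summing along the random word.} Let $Q_k$ be the part of the word before its $k$-th positive entry. It determines $\ell_{k-1}$ and is independent of $g_k$. Define
\[
D=\E\sum_{k:\ \ell_k\le K+1}\frac{U(Q_k,x_{\ell_k})}{x_{\ell_k}} .
\]
Apply \eqref{eq:drop} to each term. Since $\Phi$ never increases along the word, the differences of $\Phi$ sum to at most $V+B$. A term occurs only if $k\le K+1$ and $\ell_{k-1}\le K$. Averaging over $n_k$ with \eqref{eq:reward} gives $\E[R(Q_k)\ind[\ell_{k-1}\le K]]\le(V+B)/T$. So \eqref{eq:VT} implies $D\le9/8$.

Write $u_{k,j}=U(Q_k,x_{j+1})/x_{j+1}\ge0$ when $\ell_{k-1}\le j\le K$. Given $Q_k$, the event $\ell_k=j+1$ has probability $2^{-(j+1-\ell_{k-1})}$. Therefore
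\begin{equation}\label{eq:D}
\E\sum_{j=0}^K\ \sum_{k:\ \ell_{k-1}\le j}2^{-(j+1-\ell_{k-1})}\,u_{k,j}=D\le\frac98 .
\end{equation}

\emph{Step 3: bounding the welfare.} Fix the word, an index $1\le j\le K$, and $k$ with $\ell_k\le j$. In the chain $C_j$, let $Y$ be the probability that $e$ goes to a buyer after the prefix $Q_k$. These buyers have values at most $x_j$. By IR, their total expected payment is at most $x_jY$.

The last buyer of the chain $Q_kx_{j+1}$ can play all of them by an attack. So SP gives
\[
U(Q_k,x_{j+1})\ge(x_{j+1}-x_j)Y=\tfrac34x_{j+1}Y,
\]
that is, $Y\le\frac43u_{k,j}$. The $k$-th buyer of positive value thus contributes at most $\frac43x_{\ell_k}u_{k,j}$ to the expected welfare. Summing over $k$ and averaging over the word,
\[
\frac{w_j}{x_j}\le\frac43\,\E\sum_{k:\ \ell_k\le j}4^{\ell_k-j}\,u_{k,j}.
\]
Condition on $Q_k$, which determines $u_{k,j}$, and let $d=j-\ell_{k-1}\ge0$. Then
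\[
\E\big[\ind[\ell_k\le j]\,4^{\ell_k-j}\bigm|Q_k\big]=\sum_{g=1}^d2^{-g}4^{g-d}\le2^{1-d}=4\cdot2^{-(j+1-\ell_{k-1})}.
\]
Sum over $j$ and compare with \eqref{eq:D}. This gives $\sum_{j=1}^Kw_j/x_j\le\frac{16}3\cdot\frac98=6$.
\end{proof}

\subsection{Bounding the Load}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(ii)]
Let the mechanism attain $\eta$. In both constructions below, the seller has two extra neighbors, the \emph{anchors}. They have no neighbors, and each has value $1$ for the first item. Together they contribute at most $1$ to the welfare, and they ensure $\tau\ge1$. Every valuation used, here and in Lemma~\ref{lem:chain}, concerns one item and is therefore subadditive.

\emph{The integral.} Fix $K\ge1$ and apply Lemma~\ref{lem:chain} with $x_0=1$ and $B=1$, the anchors being the environment. With probability $1/2$ the chain $C_j$ contains the value $4^j$. In that case $\OPT\ge4^j$. Deleting the first buyer of the chain leaves only the anchors, so $\tau=1$ and the spread is $4^j$. Hence
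\[
\tfrac12\,\eta(4^j)\,4^j\le1+w_j\qquad(1\le j\le K).
\]
Divide by $4^j$ and sum to get $\sum_{j=1}^K\eta(4^j)\le2(\frac13+6)<13$. Since $K$ is arbitrary and $\eta(1)\le1$,
\begin{equation}\label{eq:first}
\int_0^\infty\eta(2^x)\,dx\le2\sum_{j\ge0}\eta(4^j)\le28 .
\end{equation}

\emph{The term $\eta(1)L$.} Let $K=\lfloor\log_4m\rfloor$. We show that $\eta(1)K\le14$, which is trivial if $K=0$. For $K\ge1$, take $T$ from Lemma~\ref{lem:chain} with $x_0=4^{-K}$ and $B=m$. Thus $x_j=4^{j-K}\le1$ for $j\le K$.

Attach to the seller one chain for each item, independently. For $1\le j\le K$, the chain is a fresh sample of $C_j$ with probability $4^{-j}$. It is empty with the remaining probability. All values are at most $1$, so the spread is $1$, and the environment of each chain has optimal welfare at most $m$.

Giving each item to the highest buyer in its chain shows that
\[
\E[\OPT]\ge m\sum_{j=1}^K4^{-j}\,\frac{x_j}2=\frac K2\,m4^{-K}.
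\]
Now condition on all chains but one. By Lemma~\ref{lem:chain}, the remaining chain has expected welfare
\[
\sum_{j=1}^K4^{-j}w_j=4^{-K}\sum_{j=1}^K\frac{w_j}{x_j}\le6\cdot4^{-K}.
\]
Since $m4^{-K}\ge1$, it follows that $\E[\SW]\le1+6m4^{-K}\le7m4^{-K}$. On the other hand $\E[\SW]\ge\eta(1)\E[\OPT]$, so $\eta(1)K\le14$.

Finally $L<4+2K$, so $\eta(1)L\le4+28=32$. Adding \eqref{eq:first} gives $I(\eta)\le60$.
\end{proof}

\end{document}
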